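# SECOND-ORDER NECESSARY CONDITIONS FOR OPTIMAL IMPULSIVE CONTROL WITH CURVATURE IN THE INDEX BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second-order necessary conditions are proved for impulsive control problems with dynamics $dx=f(t,x,u)dt+G(t)d\mu$, standard smoothness hypotheses and finitely many endpoint constraints. The control measure takes values in an arbitrary closed convex cone of $R^q$, and no normality is assumed. The conditions of Arutyunov and Pereira select multipliers by an index bound in which, for a pointed cone, the measure is not varied. Here the bound is proved for a form that includes variations of the measure and a curvature integral, built from limits of derivatives of the projection onto the cone. The result implies their theorem. Examples show that it is strictly stronger, that the coefficient of the curvature integral cannot be lowered, and that the usual support function term cannot take its place.

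**Keywords:** Second-order necessary conditions, optimal impulsive control, abnormality, index, curvature

## 1. INTRODUCTION

This article strengthens the nondegenerate second-order necessary conditions for optimal impulsive control obtained in (Arutyunov and Pereira, 2005). In such problems a measure acts as a control, so trajectories may jump. Orbital transfer is a classical application (Lawden, 1963), and the theory is surveyed in (Arutyunov *et al.*, 2019).

The problem, posed on a fixed interval $T=[t_0,t_1]$, is

$$
\begin{aligned}
(P)\quad &\text{Minimize } e^0(x(t_0),x(t_1))\\
&\text{subject to } dx=f(t,x,u)\,dt+G(t)\,d\mu,\qquad \mu\in\mathcal M,\\
&\qquad e^1(x(t_0),x(t_1))\le0,\qquad e^2(x(t_0),x(t_1))=0 .
\end{aligned}
$$

Here $x\in R^n$, $u\in L_\infty^m$, and $\mathcal M$ consists of the Borel measures on $T$ with values in a cone $M\subset R^q$. The maps $e^1,e^2$ have $k_1,k_2$ components, and $k=k_1+k_2$. Throughout:

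- $e^0,e^1,e^2$ are of class $C^2$, and $G$ is continuous.
- $f$ is of class $C^2$ in $(x,u)$. Together with these derivatives, it is measurable in $t$ and bounded on bounded sets.
- $M$ is closed and convex.

At an abnormal process both $\lambda$ and $-\lambda$ may be multipliers. A second-order inequality maximized over all multipliers is then void. The remedy is to retain only multipliers whose second variation has small index (Arutyunov, 1998; Arutyunov, 2000; see also Agrachev and Sarychev, 1996). It was applied to impulsive problems in (Arutyunov *et al.*, 2003; Arutyunov *et al.*, 2005). For abnormal problems with a finite-dimensional image, the bound was lowered by one in (Arutyunov and Karamzin, 2007).

Another line of work accounts for the curvature of a constraint set (Kawasaki, 1988; Bonnans and Shapiro, 2000; for measures, Wachsmuth and Walter, 2024). The two lines meet in (Arutyunov and Pereira, 2005; 2006), but there curvature enters only the final inequality. The index is computed on directions along which the constraint set is translation invariant. For pointed $M$, these contain no variation of the measure, so the conditions can still be void when the abnormality comes from the impulsive control.

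The main feature of our result is that variations of the measure, with their curvature, enter the index bound itself. Neither the cone nor the optimal measure needs any regularity. To our knowledge, such a bound was not available for general convex cones, even in finite dimension. In addition, the bound drops by one whenever the multiplier is not unique, and the selected multipliers satisfy an inequality for variations of every order.

The proof rests on a new extremum principle. It uses the penalty method with an auxiliary scalar variable from (Arutyunov, 1998), together with generic linear perturbations in the spirit of (Jensen, 1988). Our curvature forms come from the quadratic bundles of (Rockafellar, 2023; see also Khanh *et al.*, 2025). Penalties and generalized derivatives of projections were combined in (Fukuda *et al.*, 2022), for the semidefinite and Lorentz cones under constraint qualifications.

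Section 2 fixes notation and recalls the theorem to be improved. Section 3 states the main result, illustrates it and reduces it to the extremum principle. Section 4 proves that principle and recovers the earlier theorem.

## 2. PRELIMINARY DEFINITIONS

A *process* is a triple $z=(x_0,u,\mu)$. Measures carry the total variation norm. The trajectory satisfies $x(t_0)=x_0$ and, for $t>t_0$,

$$x(t)=x_0+\int_{t_0}^t f(s,x(s),u(s))\,ds+g_\mu(t),\qquad g_\mu(t)=\int_{[t_0,t]}G\,d\mu .$$

An admissible process $z^*$ is a *local minimizer* if, for every finite-dimensional $\mathbf R\subset L_\infty^m$, it is a local minimizer in norm among admissible processes with $u-u^*\in\mathbf R$. We discard inactive inequalities and put

$$\Phi(z)=(\Phi^0(z),F(z))=\big(e^0-e^{0*},e^1,e^2\big)(x(t_0),x(t_1))\in R^{1+k},$$

where $e^{0*}$ is the cost of $z^*$. Thus $\Phi(z^*)=0$.

The function $\tilde x=x-g_\mu$ solves $\dot{\tilde x}=f(t,\tilde x+g_\mu,u)$. By dominated convergence, superposition with $f$ is $C^2$ from $L_\infty$ to $L_1$. Hence $\Phi$ is $C^2$ near $z^*$, by the implicit function theorem. Derivatives without an argument are taken at $z^*$.

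Let $K=R_+^{1+k_1}\times\{0\}\subset R^{1+k}$, with dual cone $K^*$. Write $y\preceq y'$ for $y'-y\in K$, and let $\iota=(1,0,\dots,0)$.

Put $H=\langle\psi,f\rangle$, $l^\lambda=\langle\lambda,(e^0,e^1,e^2)\rangle$ and $\omega^*=d\mu^*/d|\mu^*|$. The set $\Lambda$ of *multipliers* consists of the unit vectors $\lambda\in K^*$ for which some $\psi$, with $p_\lambda=-G^T\psi$, satisfies

$$-\dot\psi=H_x,\qquad(\psi(t_0),-\psi(t_1))=\nabla l^\lambda,\qquad H_u=0\ \text{ a.e.},$$

$$\langle p_\lambda(t),v\rangle\ge0\quad\forall (t,v)\in T\times M,\qquad\langle p_\lambda,\omega^*\rangle=0\quad|\mu^*|\text{-a.e.}$$

For a variation $h=(\xi,\delta u,\nu)$, let $\delta x$ solve $d\,\delta x=(f_x\delta x+f_u\delta u)dt+G\,d\nu$ with $\delta x(t_0)=\xi$. For $\lambda\in\Lambda$, integration by parts gives $\langle\lambda,\Phi'h\rangle=\int\langle p_\lambda,d\nu\rangle$ and

$$\Omega_\lambda(h):=\langle\lambda,\Phi''[h]^2\rangle=(l^\lambda)''[(\delta x(t_0),\delta x(t_1))]^2-\int_T H''_{(x,u)}[(\delta x,\delta u)]^2dt .$$

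The variation is *critical* if $\Phi'h\preceq0$ and $\nu$ is tangent to $\mathcal M$ at $\mu^*$. The outer second-order tangent set $O^2(\nu)$ consists of the measures $w$ such that
$$\operatorname{dist}(\mu^*+\varepsilon_j\nu+\tfrac12\varepsilon_j^2w,\mathcal M)=o(\varepsilon_j^2)\quad\text{for some }\varepsilon_j\downarrow0.$$

The index $\operatorname{ind}(Q|V)$ is the supremum of the dimensions of subspaces of $V$ on which $Q$ is negative definite. Put

$$L=R^n\times L^m_\infty\times(\mathcal M\cap-\mathcal M),\qquad d=k-\dim F'L,$$

$$\Lambda_a=\{\lambda\in\Lambda:\operatorname{ind}(\Omega_\lambda|L\cap\ker F')\le d\}.$$

**Theorem 1** (Arutyunov and Pereira, 2005). *If $z^*$ is a local minimizer, then $\Lambda_a\neq\emptyset$ and, for every critical $h$ and every convex $\mathcal T\subset O^2(\nu)$,*

$$\max_{\lambda\in\Lambda_a}\Big\{\Omega_\lambda(h)+\inf_{w\in\mathcal T}\int\langle p_\lambda,dw\rangle\Big\}\ge0. \tag{1}$$

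The curvature term is written with the sign it has in the abstract principle of that paper. Theorem 1 is not used below. It is deduced from our result in Proposition 2.

## 3. THE MAIN RESULT

We first describe the curvature of $M$. The projection $\Pi$ onto $M$ is nonexpansive and is the gradient of the convex function

$$\Theta(\zeta)=\max_{x\in M}\{\langle\zeta,x\rangle-\tfrac12|x|^2\},$$

the maximum being attained at $\Pi\zeta$. By Rademacher's theorem, $P=\Pi'(\zeta)$ exists almost everywhere. Where it exists, it is symmetric, $0\le P\le I$, and

$$\Theta(\zeta+s\eta)=\Theta(\zeta)+s\langle\Pi\zeta,\eta\rangle+\tfrac12s^2\langle P\eta,\eta\rangle+o(s^2). \tag{2}$$

These facts hold for every nonempty closed convex set in a Euclidean space.

Let $D(\zeta)$ be the set of limits of $\Pi'(\zeta_j)$ as $\zeta_j\to\zeta$. The map $D$ is upper semicontinuous, with nonempty compact values. For symmetric $P$ with $0\le P\le I$, define

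$$R_P(v)=\sup_\eta\{2\langle\eta,v\rangle-\langle P\eta,\eta\rangle\}-|v|^2 .$$

This is $+\infty$ outside $\operatorname{Im}P$. On $\operatorname{Im}P$ it is the nonnegative quadratic form

$$R_P(P\eta)=\langle P\eta,\eta\rangle-|P\eta|^2. \tag{3}$$

A *field at* a function $\zeta(\cdot)$ is a Borel matrix function $P$ such that

$$P(t)\in\operatorname{conv}D(\zeta(t))\quad|\mu^*|\text{-a.e.},\qquad P(t)\in D(\zeta(t))\ \text{ at every atom of }|\mu^*|.$$

Given a field $P$, let $X_P$ be the vector space of pairs $h=(e,v)\in L\times L_1(|\mu^*|;R^q)$ with

$$\int R_{P(t)}(v(t))\,d|\mu^*|<\infty,\qquad\int\langle p_{\lambda'},v\rangle\,d|\mu^*|=0\quad\forall\lambda'\in\Lambda .$$

Such a pair acts as the variation $e+(0,0,v|\mu^*|)$. Put

$$Q_{\lambda,P}(h)=\Omega_\lambda(h)+\int R_{P(t)}(v(t))\,d|\mu^*| .$$

Let $\kappa=k-1$ if $\Lambda$ has more than one element, and $\kappa=k$ otherwise. Denote by $\Lambda_c$ the set of $\lambda\in\Lambda$ for which some field $P$ at $\omega^*-p_\lambda$ satisfies

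$$\operatorname{ind}(Q_{\lambda,P}\,|\,X_P\cap\ker F')+\dim F'X_P\le\kappa. \tag{4}$$

Finally, call $y\in R^{1+k}$ *attainable* if $\Phi(z_j)\preceq\tau_jy_j$ for some $\tau_j\downarrow0$, $y_j\to y$ and $z_j\to z^*$, where $\mu_j\in\mathcal M$ and all $u_j-u^*$ lie in one finite-dimensional subspace.

**Theorem 2.** *Let $z^*$ be a local minimizer of $(P)$, under the hypotheses of Section 1. Then $\Lambda_c\ne\emptyset$, and for every attainable $y$ there is $\lambda\in\Lambda_c$ with $\langle\lambda,y\rangle\ge0$.*

*In particular, for every critical $h$ and every $w\in O^2(\nu)$ there is $\lambda\in\Lambda_c$ such that*

$$\Omega_\lambda(h)+\int\langle p_\lambda,dw\rangle\ge0. \tag{5}$$

**Remark.** The left side of (4) cannot increase when $X_P$ is replaced by a subspace. Taking $v=0$ gives $\Lambda_c\subset\Lambda_a$, with the bound $d-1$ if the multiplier is not unique. If it is unique, the index on $L\cap\ker F'$ is zero: for $h$ in that space, one of $\pm h$ is critical, and (5) applies with $w=0$. The principal gain is that (4) also controls variations with $v\neq0$.

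The theorem asserts only that a suitable field exists. The next estimate holds for all fields, and so often eliminates $P$ from the test.

**Proposition 1.** *Let $\Pi(\omega-p)=\omega$. Suppose that for each $x\in M$ near $\omega$ there is a $C^2$ curve $\varphi_x(s)\in M$, defined for small $|s|$, with $\varphi_x(0)=x$. Suppose that $\varphi_x'(0)$ and $\varphi_x''(0)$ are continuous at $x=\omega$, with values $v$ and $w$ there. Then $\langle p,v\rangle=0$ and*

$$R_P(v)\le\langle p,w\rangle\qquad\forall P\in\operatorname{conv}D(\omega-p).$$

*Proof.* The first claim holds because $\omega$ minimizes $\langle p,\cdot\rangle$ on $M$. Let $\Pi$ be differentiable at $\zeta$ near $\omega-p$, and put $x=\Pi\zeta$. The inequality
$$\Theta(\zeta+s\eta)\ge\langle\zeta+s\eta,\varphi_x(s)\rangle-\tfrac12|\varphi_x(s)|^2$$
is an equality at $s=0$. Comparing second-order terms by (2) gives

$$\langle\Pi'(\zeta)\eta,\eta\rangle\ge2\langle\eta,\varphi_x'(0)\rangle-|\varphi_x'(0)|^2-\langle x-\zeta,\varphi_x''(0)\rangle .$$

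Let $\zeta\to\omega-p$. The limiting inequality is affine in the matrix, so it holds on $\operatorname{conv}D(\omega-p)$. Now take the supremum over $\eta$. ∎

For every cone, the curves $(1+s)x$ give $R_P(\omega)=0$.

Suppose next that $M$ is, near $\omega$, the preimage of a set under a $C^2$ submersion $g$. Translations along the fibres, in a chart where $g$ is a coordinate projection, give $p=g'(\omega)^T\pi$ for some $\pi$, and

$$R_P(v)\le-\langle\pi,g''(\omega)[v]^2\rangle\qquad\forall v\in\ker g'(\omega).$$

This is the familiar curvature form of polyhedral, Lorentz and semidefinite cones (Bonnans and Shapiro, 2000).

**Example 1** (strict improvement, with the exact constant). Let $T=[0,\pi]$, $\theta>0$ and $M=\{(a,b,c):a,c\ge0,\ b^2\le ac\}$. Minimize $x_3(\pi)$ subject to

$$dx_1=d\mu_2,\quad dx_2=x_1dt,\quad dx_3=d\mu_3-\theta x_1^2dt,\qquad x(0)=0,\quad x_1(\pi)x_2(\pi)=0 .$$

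Take $\mu^*=(dt,0,0)$, so that $x^*=0$. Here $k=4$ and $F'h=(\xi,0)$. Up to normalization, the multipliers correspond to the nonzero pairs $(\lambda^0,\beta)$ with $\lambda^0\ge0$, where $\beta$ multiplies the last constraint. Moreover $p_\lambda=(0,0,\lambda^0)$.

The form $\Omega_\lambda$ vanishes on $L\cap\ker F'$, so $\Lambda_a$ contains both $(0,\pm1)$. Thus (1) holds for every $\theta$, even with $d-1$ in place of $d$.

The curves $(a,b+sa,c+2sb+s^2a)$ give $R_P(0,b,0)\le2\lambda^0b^2$. Since $\kappa=3=\dim F'X_P$, condition (4) requires

$$\lambda^0\int_0^\pi(\dot x^2-\theta x^2)\,dt+\beta\,x(\pi)\int_0^\pi x\,dt\ge0$$

for all smooth $x$ with $x(0)=0$. The coefficient of $\beta$ takes both signs, so $\lambda^0>0$. Then $x=\sin t$ yields $\theta\le1$.

Conversely, the process is a local minimizer for $\theta<1$. Let $\mu$ be admissible with $\|\mu-\mu^*\|\le\varepsilon$, and put $W=\mu_3(T)$. Then $\mu_2=b\mu_1$ with $\int b^2d\mu_1\le W$. Split $\mu_1$ into $\min(\mu_1,dt)$ and a remainder of mass at most $\varepsilon$. This gives $x_1=\tilde x+\hat x$, with $\|\dot{\tilde x}\|_2^2\le W$ and $|\hat x|\le\sqrt{\varepsilon W}$.

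Either $x_1(\pi)=0$ or $\int x_1dt=0$. Subtracting from $\tilde x$ an affine function of size $O(\sqrt{\varepsilon W})$, we may therefore apply Wirtinger's inequality for zero boundary values or for zero mean. It gives $\|x_1\|_2\le(1+O(\sqrt\varepsilon))\sqrt W$. So the cost $W-\theta\|x_1\|_2^2$ is nonnegative for small $\varepsilon$.

Theorem 2 thus finds the exact threshold. The same computation shows that it becomes false if the curvature integral is multiplied by a constant in $(0,1)$.

**Example 2** (the term in (1) cannot be used in the index). Let

$$M=\{(a,b',b'',c)\in R\times R^N\times R^N\times R:\ a,c\ge0,\ (|b'|+|b''|)^2\le ac\}.$$

Let $dx=d\mu$ and $(a,b',b'',c)=x(t_1)-x(t_0)$. Minimize $c-3|b'|^2$ subject to $c-3|b''|^2\le0$ and $a=1$. Feasibility forces $|b'|\le|b''|$, hence $c\ge4|b'|^2$. So $\mu^*=(1,0,0,0)\delta_{t_1}$ is optimal.

The multipliers are $(\lambda^0,\lambda^1,0)$. All variations $\nu=(0,b',b'',0)\delta_{t_1}$ are critical and lie in $\ker\Phi'$. With the infimum taken over all of $O^2(\nu)$, the expression in braces in (1) is

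$$2(\lambda^0+\lambda^1)(|b'|+|b''|)^2-6\lambda^0|b'|^2-6\lambda^1|b''|^2 .$$

It is negative definite on $\{b''=0\}$ if $\lambda^0\ge\lambda^1$, and on $\{b'=0\}$ otherwise. Every multiplier thus has a negative subspace of dimension $N$, although $k=2$.

*Proof of Theorem 2.* By Taylor's formula, $\Phi''[h]^2+\Phi'(0,0,w)$ is attainable, so (5) follows from the first assertion. Since $0$ is attainable, it suffices to treat a given attainable $y$, with its sequence $z_j$.

Let $\gamma=|\mu^*|+\gamma'$, where $\gamma'$ is the part of $dt+\sum_j2^{-j}|\mu_j|$ singular with respect to $|\mu^*|$. Put $E=L$ and $v^*=d\mu^*/d\gamma$. To $(e,v)\in E\times L_1(\gamma;R^q)$ assign the process $(x_0^*,u^*,v\gamma)+e$. Then $(P)$ restricts to

$$(Q)\quad\text{Minimize }\Phi^0(z)\ \text{ subject to }\ (0,F(z))\preceq0,\quad z\in C=E\times\{v:v(t)\in M\ \ \gamma\text{-a.e.}\}.$$

We check the hypotheses of Theorem 3 below. Smoothness and minimality are already known. If the $v$-components converge weakly in $L_1$ and the $e$-components converge in a finite-dimensional subspace, then the functions $g_\mu$ converge pointwise and boundedly. By Gronwall's lemma, so do the trajectories and their variations. This gives the required weak continuity.

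The multipliers of $(Q)$ and $(P)$ coincide, because $p_\lambda$ is continuous and $dt\ll\gamma$. Also, $y$ is attainable in $(Q)$, because $\mu_j\ll\gamma$. Apply Theorem 3, and restrict (4) to those $v$ that vanish $\gamma'$-a.e. ∎

## 4. AN EXTREMUM PRINCIPLE

Consider $(Q)$ for an arbitrary vector space $E$ and a finite positive Borel measure $\gamma$ on $T$. Write $L_s=L_s(\gamma;R^q)$. Let $z^*=(0,v^*)\in C$ and $\Phi(z^*)=0$. For each finite-dimensional $E'\subset E$, assume that there is a closed ball $U$ about $z^*$ in $X'=E'\times L_1$ such that:

- **(H1)** $\Phi$ is $C^2$ and weakly sequentially continuous on $U$, and $h\mapsto\Phi''[h]^2$ is weakly sequentially continuous on $X'$.
- **(H2)** No $z\in C\cap U$ satisfies $\Phi(z)\preceq-\beta\iota$ with $\beta>0$.

Now $\Lambda$ is the set of unit $\lambda\in K^*$ for which some $p_\lambda\in L_\infty$ satisfies

$$\langle\lambda,\Phi'(e,v)\rangle=\int\langle p_\lambda,v\rangle\,d\gamma\quad\forall(e,v),\qquad\Pi(v^*-p_\lambda)=v^*\ \text{ a.e.}$$

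Define fields, $X_P$, $Q_{\lambda,P}$ and $\Lambda_c$ as before, with $E,\gamma,v^*$ in place of $L,|\mu^*|,\omega^*$. Let $\mathcal Y(E')$ be the set of directions attainable by sequences in $C'=C\cap X'$. It is closed and stable under addition of $K$. Let $\mathcal Y$ be the union of these sets.

**Theorem 3.** *Under (H1) and (H2), for every $y\in\mathcal Y$ there is $\lambda\in\Lambda_c$ with $\langle\lambda,y\rangle\ge0$.*

The proof uses three lemmas.

**Lemma 1.** *Let $\Pi_0$ be the projection onto a nonempty closed convex subset $C_0$ of a Euclidean space. Let $J\in C^2$ and $\rho\in C^1$, $\rho>0$, be defined on an open set. For almost every $a$, each local minimizer $x$ of $J+\langle a,\cdot\rangle$ on $C_0$ has the following property. With $p=(\nabla J(x)+a)/\rho(x)$, one has $\Pi_0(x-p)=x$, the derivative $P=\Pi_0'(x-p)$ exists, $Pp=0$, and*

$$\rho(x)^{-1}J''(x)[P\eta]^2+\langle P\eta,\eta\rangle-|P\eta|^2\ge0\qquad\forall\eta. \tag{6}$$

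*Proof.* The map $\Gamma(\zeta)=\rho(\Pi_0\zeta)(\Pi_0\zeta-\zeta)-\nabla J(\Pi_0\zeta)$ is locally Lipschitz. It therefore sends the null set where $\Pi_0$ is not differentiable to a null set. Take $a$ outside the latter set.

At a local minimizer, the first-order condition gives $\Pi_0\zeta=x$ for $\zeta=x-p$. Hence $\Gamma(\zeta)=a$, and $P$ exists. Since $\Pi_0(\zeta-sp)=x$ for $s>-1$, we have $Pp=0$.

Put $d_s=\Pi_0(\zeta+s\eta)-x=sP\eta+o(s)$. Evaluating the function $\Theta$ of $C_0$ at its maximizers gives

$$\Theta(\zeta+s\eta)-\Theta(\zeta)=s\langle x,\eta\rangle+s\langle\eta,d_s\rangle-\langle p,d_s\rangle-\tfrac12|d_s|^2 .$$

By (2), $\langle p,d_s\rangle=\frac12s^2(\langle P\eta,\eta\rangle-|P\eta|^2)+o(s^2)$. Substituting this in the Taylor expansion of $J+\langle a,\cdot\rangle$ along $x+d_s\in C_0$ proves (6). ∎

Fix a finite-dimensional $E'$ with $\Phi'(E'\times\{0\})=\Phi'(E\times\{0\})$. Restriction to $E'$ then leaves $\Lambda$ unchanged. Let $|\cdot|_2$ be the product Hilbert norm on $E'\times L_2$, and scale the norm of $X'$ so that $\|\cdot\|\le|\cdot|_2$. Shrink $U$ so that $\Phi$ and its first two derivatives are bounded on it.

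**Lemma 2.** *Let $\zeta_i\to\zeta$ in $L_1$, and let $P_i$ be a field at $\zeta_i$. A subsequence converges weakly\* to a field $P$ at $\zeta$. If, along it, $\lambda_i\to\lambda$ in $R^{1+k}$ and $(e_i,\eta_i)\to(e,\eta)$ in $E'\times L_2$, then $h_i=(e_i,P_i\eta_i)$ converges weakly to $h=(e,P\eta)$, and*

$$\limsup Q_{\lambda_i,P_i}(h_i)\le Q_{\lambda,P}(h).$$

*Proof.* Choose a subsequence with $P_i\to P$ weakly\* and $\zeta_i\to\zeta$ a.e. At atoms, $P_i(t)\to P(t)$. By Mazur's lemma, $P(t)\in\overline{\operatorname{conv}}\{P_i(t):i\ge j\}$ for all $j$ and a.e. $t$. Upper semicontinuity of $D$ shows that $P$ is a field at $\zeta$.

Next, $P_i\eta_i\rightharpoonup P\eta$ in $L_2$, so $\int\langle P_i\eta_i,\eta_i\rangle d\gamma\to\int\langle P\eta,\eta\rangle d\gamma$. Now use (3), weak lower semicontinuity of the norm, and (H1). ∎

Let $\lambda\in\Lambda$, let $P$ be a field at $v^*-p_\lambda$, and let $b\in R^{1+k}$. We say that $(\lambda,P,b)$ has *type $\ell$ on $E'$* if every finite-dimensional $V\subset E'\times L_2$ contains a subspace $W$ of codimension at most $\ell$ such that

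$$Q_{\lambda,P}(h)\ge0,\quad\Phi'h\in Rb\qquad\text{for }h=(e,P\eta),\ (e,\eta)\in W. \tag{7}$$

Here $Rb$ is the span of $b$. We shall repeatedly use compactness of the Grassmannians of $V$: subspaces $W_i$ of codimension at most $\ell$ have a subsequence converging to a subspace $W$ of codimension at most $\ell$. Each element of $W$ is then a limit of elements of the $W_i$.

**Lemma 3.** *There is a triple $(\lambda,P,0)$ of type $k$ on $E'$.*

*Further, let $z_i\in C'$ tend to $z^*$, let $r_i,\alpha_i>0$ tend to $0$, and let $\beta_i\ge0$. Let $b_i,b$ be nonzero, with $b_i/|b_i|\to b/|b|$, and let $\chi_i$ belong to a compact interval $I_i$. Put*

$$B_i=\{z\in C':|z-z_i|_2\le r_i\},\qquad\Phi_i(z,\chi)=\Phi(z)-\chi b_i+\beta_i\iota .$$

*Suppose that, for large $i$:*

- *(a) $\Phi_i(z_i,\chi_i)\preceq0$;*
- *(b) $\Phi_i\preceq-\alpha_ir_i^2\iota$ has no solution in $B_i\times I_i$;*
- *(c) $\Phi_i\preceq0$ has no solution in $B_i\times\partial I_i$.*

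*Then there is a triple $(\lambda,P,b)$ of type $k-1$ on $E'$. Along a subsequence, $\lambda=\lim\lambda_i$ with $\lambda_i\in K^*$ and $\langle\lambda_i,b_i\rangle\to0$.*

*Proof.* We begin with the second assertion. The vector $\bar b_i$ of the last $k$ components of $b_i$ is nonzero. Otherwise (a) would persist at an endpoint of $I_i$, contrary to (c).

*Step 1: finite-dimensional problems.* Partition $T$ into $2^j$ equal intervals. Let $A_j$ fix $e$ and replace $v$ by its $\gamma$-averages on the cells. Then $A_jC'\subset C'$, and $A_j\to I$ strongly in both $L_1$ and $L_2$. The space $X_j=A_jX'$ is Euclidean for $|\cdot|_2$. The projection onto $C'\cap X_j$ applies $\Pi$ on each cell of positive measure.

For $y=(y_0,\dots,y_k)$, let
$$\phi(y)=\sum_{1\le s\le k_1}(y_s^+)^4+\sum_{s>k_1}y_s^4.$$
Fix a large $i$. By (a), there are $N_j\to\infty$ with $N_j\phi(\Phi_i(A_jz_i,\chi_i))\to0$. Put $\Psi_j(y)=y_0+N_j\phi(y)$ and

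$$J_j=\Psi_j(\Phi_i(z,\chi))+\alpha_i|z-A_jz_i|_2^2,\qquad\rho_j=|\nabla\Psi_j(\Phi_i(z,\chi))|\ge1 .$$

Choose $a_j$, with $|a_j|\le1/j$, as in Lemma 1 for $C_0=(C'\cap X_j)\times R$. Minimize $J_j+\langle a_j,(z-A_jz_i,\chi)\rangle$ over the compact part of $C_0$ where $|z-A_jz_i|_2\le r_i$ and $\chi\in I_i$. Comparison with $(A_jz_i,\chi_i)$ shows that the upper limit of the minimal values is at most $0$.

Along a subsequence, the minimizers converge weakly to some $(z,\chi)\in B_i\times I_i$, and the $|\cdot|_2$-distances of their first components from $A_jz_i$ tend to some $r$. By (H1), and since $N_j\to\infty$,

$$\Phi_i(z,\chi)\preceq-\alpha_ir^2\iota .$$

So $r<r_i$ by (b), and $\chi\notin\partial I_i$ by (c). For large $j$ in the subsequence, the minimizer is therefore a local minimizer on all of $C_0$.

Fix such a $j=j(i)\ge i$, with $j|\bar b_i|\ge i$ and $\|A_jz_i-z_i\|\le1/i$. Denote the minimizer by $(\hat z_i,\hat\chi_i)$, and the $L_1$-component of $\hat z_i$ by $\hat v_i$. Then $\hat z_i\to z^*$.

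*Step 2: the multiplier and the field.* Let $\lambda_i=\nabla\Psi_j/\rho_j$, evaluated at the minimizer. It is a unit vector of $K^*$, and we may assume $\lambda_i\to\lambda$.

The vector $p$ of Lemma 1 has zero components in the free variables $e$ and $\chi$. The $\chi$-component gives $|\langle\lambda_i,b_i\rangle|\le1/j$. Let $p_i$ be the $v$-component, and let $g_i\in E'\times L_\infty$ represent $\langle\lambda_i,\Phi'(\hat z_i)\,\cdot\,\rangle$. Then

$$|(0,p_i)-A_jg_i|_2\le2\alpha_ir_i+1/j .$$

The $g_i$ converge in norm to the representative of $\langle\lambda,\Phi'\,\cdot\,\rangle$. That representative is therefore $(0,p_\lambda)$, with $p_i\to p_\lambda$ in $L_2$. Passing to the limit in $\Pi(\hat v_i-p_i)=\hat v_i$ gives $\lambda\in\Lambda$. By Lemma 2, we may assume that $P_i=\Pi'(\hat v_i-p_i)$ converges weakly\* to a field $P$ at $v^*-p_\lambda$.

*Step 3: the type.* Given $V$, let

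$$W_i=\{(e,\eta)\in V:F'(\hat z_i)(e,P_iA_j\eta)\in R\bar b_i\}.$$

Its codimension is at most $k-1$. Pass to a subsequence with $W_i\to W$, and let $(e_i,\eta_i)\in W_i$ tend to $(e,\eta)\in W$. Put $h_i=(e_i,P_iA_j\eta_i)$ and $h=(e,P\eta)$. Write $F'(\hat z_i)h_i=\delta_i\bar b_i$. Then $\delta_i/j\to0$.

The vector $\Delta_i=\Phi'(\hat z_i)h_i-\delta_ib_i$ is a multiple of $\iota$, so $\Psi_j''[\Delta_i]^2=0$. Thus (6), in the direction $(h_i,\delta_i)$, gives

$$\langle\lambda_i,\Phi''(\hat z_i)[h_i]^2\rangle+2\alpha_i|h_i|_2^2+\int R_{P_i}(P_iA_j\eta_i)\,d\gamma\ge0 .$$

Since $A_j\eta_i\to\eta$ in $L_2$, Lemma 2 and continuity of $\Phi''(\cdot)$ give $Q_{\lambda,P}(h)\ge0$.

By the identity $Pp=0$ of Lemma 1, the first derivative of the minimized function vanishes in the same direction. The first component of $\nabla\Psi_j$ is $1$, so

$$|\Delta_i|\le2\alpha_ir_i|h_i|_2+(|h_i|_2+|\delta_i|)/j\to0 .$$

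Hence $\Phi'h=\lim\delta_ib_i\in Rb$, which proves (7).

For the first assertion, repeat the argument without the variable $\chi$, taking $z_i=z^*$, $\Phi_i=\Phi$ and $r_i=\alpha_i=1/i$. Condition (b) follows from (H2), while (c) and the requirement on $\bar b_i$ are not needed. Define $W_i$ by $F'(\hat z_i)(e,P_iA_j\eta)=0$, so that its codimension is at most $k$. ∎

*Proof of Theorem 3.* We first establish three claims.

- **(A)** There is a triple $(\lambda,P,0)$ of type $k$ on $E'$.
- **(B)** If neither $b$ nor $-b$ lies in $\mathcal Y$, there is a triple $(\lambda,P,b)$ of type $k-1$ on $E'$.
- **(C)** If $y\in\mathcal Y(E')$ and $\langle\bar\lambda,y\rangle<0$ for some $\bar\lambda\in\Lambda$, there is a triple $(\lambda,P,b)$ of type $k-1$ on $E'$, with $\langle\lambda,y\rangle\ge0$ and $b$ in the segment $[y,-\iota]$.

Claim (A) is part of Lemma 3.

For (B), there is $\varepsilon>0$ such that $\Phi(z)\preceq\chi b$ is impossible for $z\in C'$, $\|z-z^*\|\le\varepsilon$ and $0<|\chi|\le\varepsilon$. Together with (H2), this gives (a)–(c) for
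$$z_i=z^*,\quad b_i=b,\quad\chi_i=\beta_i=0,\quad I_i=[-\varepsilon,\varepsilon],\quad r_i=\alpha_i=1/i.$$

For (C), let $s^*=\sup\{s\ge0:y-s\iota\in\mathcal Y(E')\}$.

*Case $s^*<\infty$.* The vector $b=y-s^*\iota$ lies in $\mathcal Y(E')$, and $\langle\bar\lambda,b\rangle<0$. On $C\cap U$, Taylor's formula gives $\langle\bar\lambda,\Phi(z)\rangle\ge-\mathrm{const}\,\|z-z^*\|^2$. So there is $c>0$ such that, for all $b'$ near $b$,

$$z\in C\cap U,\quad\chi\ge0,\quad\Phi(z)\preceq\chi b'\quad\Longrightarrow\quad\chi\le c\|z-z^*\|^2. \tag{8}$$

Let $\theta=1/i$. Since $b-\theta\iota\notin\mathcal Y(E')$, there is $\varepsilon\in(0,\theta)$ such that

$$\Phi(z)\not\preceq\chi(y'-\theta\iota)\quad\text{if }z\in C',\ \|z-z^*\|\le\varepsilon,\ 0<\chi\le\varepsilon,\ |y'-b|\le\varepsilon. \tag{9}$$

Choose $r_i>0$ with $2r_i\le\varepsilon$ and $4cr_i^2<\varepsilon$. Then choose $z_i\in C'$, $\chi_i\in(0,\varepsilon]$ and $y'$ with $\|z_i-z^*\|\le r_i$, $|y'-b|\le\varepsilon$ and $\Phi(z_i)\preceq\chi_iy'$. Put

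$$b_i=y'+\theta\iota,\qquad\beta_i=\theta\chi_i,\qquad I_i=[0,\varepsilon],\qquad\alpha_i=8c\theta .$$

Then (a) holds. By (H2) and (8), any solution of $\Phi_i\preceq0$ in $B_i\times I_i$ has $0<\chi\le4cr_i^2<\varepsilon$. This proves (c), and also gives $\alpha_ir_i^2\ge2\theta\chi$. A solution of the inequality in (b) would therefore contradict (9).

So Lemma 3 applies, with $b_i\to b$. It gives $\langle\lambda,b\rangle=0$, that is, $\langle\lambda,y\rangle=s^*\lambda^0\ge0$. Finally, rescale $b$ into $[y,-\iota]$.

*Case $s^*=\infty$.* There are $z^s\to z^*$ in $C'$, positive $\chi^s\to0$ and $y^s\to y$, indexed by integers $s$, with
$$\Phi(z^s)\preceq\chi^s(y^s-(s+1)\iota).$$
Fix a large $i$ and put

$$r_i=\alpha_i=1/i,\quad I_i=[0,1],\quad z_i=z^s,\quad\chi_i=\beta_i=\chi^s,\quad b_i=y^s-s\iota,$$

with $s\ge i$ still to be chosen. Condition (a) holds. Every solution of $\Phi_i\preceq0$ in $B_i\times I_i$ has $\chi>0$ by (H2), and $\chi=O(1/s)$ because $\Phi^0$ is bounded. So (c) holds for large $s$.

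If (b) failed for infinitely many $s$, the corresponding solutions would satisfy $\Phi(z)\preceq\chi y^s-\alpha_ir_i^2\iota$, with $\chi\to0$. They have a weakly convergent subsequence, since $z-z^s$ is bounded in $E'\times L_2$. By (H1), its limit would contradict (H2).

Thus Lemma 3 applies for a suitable $s=s(i)$, with $b=-\iota$. Since $\langle\lambda_i,y^s\rangle=s\lambda_i^0+o(1)$, we get $\langle\lambda,y\rangle\ge0$. This proves (C).

*Passage from $E'$ to $E$.* In each claim, $b$ ranges over a fixed compact set, which either equals $\{0\}$ or omits $0$. Bounded subsets of $L_\infty$ are weakly\* metrizable, since $L_1$ is separable. By Lemma 2 and compactness of Grassmannians, the triples satisfying the conclusion of a claim form a compact set.

These sets decrease as $E'$ increases, and they are nonempty for all sufficiently large $E'$. Hence they have a common element. So (A)–(C) hold with $E$ and $\mathcal Y$ in place of $E'$ and $\mathcal Y(E')$.

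*From the type to the index.* Let $(\lambda,P,b)$ have type $\ell$ on $E$. Suppose that $b\in R\iota$, or that $\langle\lambda',b\rangle\ne0$ for some $\lambda'\in\Lambda$. We show that the left side of (4) is at most $\ell$.

Let $V_0\subset X_P$ be finite-dimensional, and let $P^+$ denote the pseudoinverse. Let $T_i$ be the set on which $|P^+v|\le i$ for all members $(e,v)$ of a fixed basis of $V_0$. Apply (7) to the image of $V_0$ under $(e,v)\mapsto(e,1_{T_i}P^+v)$. We obtain subspaces $W_i\subset V_0$ of codimension at most $\ell$ on which
$$Q_{\lambda,P}(e,1_{T_i}v)\ge0,\qquad\Phi'(e,1_{T_i}v)\in Rb.$$

These forms and linear maps converge on $V_0$ by dominated convergence. A limit subspace $W$ therefore satisfies $Q_{\lambda,P}\ge0$ and $\Phi'W\subset Rb$. Every multiplier annihilates $\Phi'X_P$, so the assumption on $b$ gives $W\subset\ker F'$.

Take $V_0=V_-\oplus V_1$. Here $V_-\subset X_P\cap\ker F'$ is any finite-dimensional negative definite subspace, and $F'$ maps $V_1$ isomorphically onto $F'X_P$. Then $W\subset V_-$, so $W=\{0\}$. Thus $\dim V_-+\dim F'X_P\le\ell$, as required.

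*Conclusion.* By (A), $\Lambda\ne\emptyset$, and $\Lambda_c=\Lambda$ if $\Lambda$ is a singleton. Every triple given by (C) has $b=-\iota$ or $\langle\bar\lambda,b\rangle<0$, so its multiplier lies in $\Lambda_c$.

If $\lambda_1\ne\lambda_2$ belong to $\Lambda$, put $b=\lambda_1-\lambda_2$. Then $\langle\lambda_1,b\rangle>0>\langle\lambda_2,b\rangle$. Either (B) applies to $b$, or (C) applies to one of $\pm b$. So $\Lambda_c\neq\emptyset$ in all cases.

Now let $y\in\mathcal Y$. If $\langle\lambda,y\rangle\ge0$ on all of $\Lambda$, any element of $\Lambda_c$ will do. Otherwise use (C). ∎

We close with the comparison to Theorem 1. The multiplier in (5) may depend on $w$, whereas (1) requires one multiplier of $\Lambda_a$ for the whole of $\mathcal T$.

**Proposition 2.** *The conclusion of Theorem 2 implies that of Theorem 1.*

*Proof.* The set $\Lambda_a$ is compact and contains $\Lambda_c$. We may assume $\mathcal T\neq\emptyset$. Let $c(\lambda)$ be the expression in braces in (1), on the convex cone generated by $\Lambda$. Criticality gives $\int\langle p_\lambda,d\nu\rangle\le0$, and hence $\int\langle p_\lambda,dw\rangle\ge0$ on $O^2(\nu)$. So $c$ is concave, upper semicontinuous and locally bounded, and $c(\lambda)\ge\Omega_\lambda(h)$.

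If $0\in\operatorname{conv}\Lambda_a$, then $\Omega_\lambda(h)\ge0$ for some $\lambda\in\Lambda_a$, and (1) follows. Otherwise the convex cone generated by $\Lambda_a$ has a compact convex base $\Sigma$ inside the unit ball.

Let $L_0=L\cap\ker\Phi'$, and let $j\in\{0,1\}$ be its codimension in $L\cap\ker F'$. Since $\Sigma$ annihilates $\Phi'L$, we have $\dim\Sigma\le d-j$. It therefore suffices to find $\lambda\in\Sigma$ with
$$c(\lambda)\ge0,\qquad\operatorname{ind}(\Omega_\lambda|L_0)\le\dim\Sigma.$$
By compactness, we may replace $L_0$ by a finite-dimensional Euclidean subspace $V$, $c$ by $c_\varepsilon=c+\varepsilon(1-|\lambda|^2)$, and $\Omega_\lambda$ by $\Omega_\lambda+\varepsilon|\cdot|^2$, with $\varepsilon>0$.

For $s\in[0,1]$ and $g\in V$, put

$$\varphi(s,g)=\varepsilon|g|^2+\max_{\lambda\in\Sigma}\{\Omega_\lambda(h+g)-\Omega_\lambda(h)+s\,c_\varepsilon(\lambda)\}.$$

The variation $h+g$ is critical and has the same set $O^2$ as $h$. So (5) and the minimax theorem give $\varphi(1,g)\ge0$. Applying (5) to $g$ with $w=0$ gives $\max_\Sigma\Omega_\lambda(g)\ge0$, so $\varphi(s,\cdot)$ is coercive.

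The function $m(s)=\min_g\varphi(s,g)$ is Lipschitz, and $m(0)\le0\le m(1)$. Choose $s\in(0,1)$ with $m'(s)\ge0$, and a corresponding minimizer $g$.

Because $c_\varepsilon$ is strongly concave, $y\mapsto\max_\Sigma\{\langle\lambda,y\rangle+c_\varepsilon(\lambda)\}$ is differentiable, with the unique maximizer as its gradient. Let $\lambda$ be the maximizer in $\varphi(s,g)$. Then
$$c_\varepsilon(\lambda)=\varphi_s(s,g)=m'(s)\ge0.$$

The vectors $g'\in V$ with $\Phi''[h+g,g']\perp\Sigma-\Sigma$ form a subspace of codimension at most $\dim\Sigma$. For each of them,

$$\varphi(s,g+\tau g')=\varphi(s,g)+\mathrm{const}\cdot\tau+\tau^2\big(\Omega_\lambda(g')+\varepsilon|g'|^2\big)+o(\tau^2).$$

Minimality of $g$ makes the coefficient of $\tau^2$ nonnegative, which gives the index bound. ∎
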